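# FractalSync: Accelerating Layer-wise Partial Synchronization on Quadratics with One Buffer, with Tight Bounds for Linear Outer Optimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial synchronization averages different layers of a model in different iterations, so that Local SGD can hide communication behind computation. Consider a strongly convex quadratic shared by all workers, with condition number $\kappa$ and synchronization period $H$, and let $q=\kappa/H$ be large. Plain averaging needs order $q$ periods to halve the error of the expected average model. Under full synchronization, one outer momentum buffer reduces this to order $\sqrt q$. We determine how much of this gain survives when the layers are never synchronized together.

We study linear outer optimizers and prove two tight results. (1) We construct FractalSync, which has one buffer and time-varying coefficients and halves the error in $O(\sqrt q)$ periods, for any number of layers and any assignment of layers to iterations. No linear outer optimizer has a better order. (2) Constant coefficients are slower. With $P\ge3$ evenly staggered layer groups, $q\gg\ln P$, step size equal to the inverse smoothness and any fixed number $m\ge1$ of buffers, their optimal asymptotic halving time is $\Theta\big(q^{\frac{2m+1}{4m+1}}(\ln P)^{\frac{2m}{4m+1}}\big)$ periods. Every additional buffer therefore improves the exponent.

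## 1 Introduction

Training across data centers is limited by slow links. Local SGD [2] communicates only once per period of $H$ iterations, and two techniques improve it further. An **outer optimizer** applies momentum to the averaged model and reduces the number of periods [3, 5]. **Partial synchronization** staggers the layers over the period and reduces the time that each period takes [1, 4].

DreamDDP [1] proves that partial synchronization with plain averaging retains the guarantee of [2] for smooth, strongly convex objectives. Plain averaging is not accelerated. On a quadratic, the expected average model follows gradient descent and needs order $q=\kappa/H$ periods to halve its error. Streaming DiLoCo [4] adds outer momentum to staggered layers and evaluates the combination empirically.

However, the theory of outer acceleration assumes that the whole model is read and rewritten at one instant. Under that assumption, one buffer with constant coefficients is optimal on quadratics, and neither more memory nor time variation helps [9, 10, 11]. Partial synchronization removes the assumption. Since DreamDDP is designed to avoid extra memory, we ask both how far its rate can be improved and how many buffers the improvement costs.

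Our contributions are as follows. They concern linear outer optimizers, homogeneous quadratic objectives and the expected average model.

- We construct a one-buffer optimizer with time-varying coefficients that halves the error in $O(\sqrt q)$ periods. The constant does not depend on the layer schedule, and the order is optimal (Theorem 1).
- For constant coefficients, $P\ge3$ evenly staggered groups, $q\gg\ln P$ and step size equal to the inverse smoothness, we determine the best rate for every number of buffers, up to absolute constants (Theorem 2). One, two and three buffers give the exponents $3/5$, $5/9$ and $7/13$.
- Smaller step sizes do not evade this lower bound until the cost reaches order $\sqrt\kappa$ periods, which is the cost of acceleration without local steps.

## 2 Distributed Training with Partial Synchronization

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

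### 2.1 Local SGD and Layer Schedules

All $K$ workers start at $w_0$ and take unbiased stochastic gradient steps of size $0<\eta\le1/\beta$ on
$$f(w)=\tfrac12(w-w^*)^\top A(w-w^*),\qquad \mu I\preceq A\preceq\beta I .$$
Let $\kappa=\beta/\mu$ and $q=\kappa/H$, and let $\bar w_r$ be the average model after iteration $r$.

**Definition 1 (Schedule).** The coordinates are split into $P$ groups, with coordinate projectors $\Pi_h$ and phases $0<\phi_1<\dots<\phi_P=1$ that are multiples of $1/H$. Group $h$ is synchronized after iterations $(n+\phi_h)H$, $n\ge0$. The schedule is *regular* if $\phi_h=h/P$.

Full synchronization is the case $P=1$. The partial synchronization of [1], with one group per iteration, is the regular schedule with $P=H$.

### 2.2 Linear Outer Optimizers

**Definition 2 (Rule).** A linear rule with $m$ buffers keeps a vector $v\in\mathbb R^m$ for each coordinate, initially zero. Suppose the coordinate is synchronized at iteration $r$ and its average over workers is $\xi$. The rule computes
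$$(y,v)\leftarrow R_r(\xi,v),$$
and every worker sets the coordinate to $y$. The real matrices $R_r$ may depend on $\mu,\beta,\eta,H$ and the phases, but not on $A$ or $w^*$. The rule is *stationary* if $R_r$ does not depend on $r$. We call $d=y-\xi$ the *correction*.

Plain averaging is $y=\xi$. The outer Nesterov update of [3, 4], without delay or quantization, is stationary with two buffers. A rule acts on a layer after its all-reduce and adds no communication.

**Definition 3 (Convergence time).** The convergence time $\tau$ of a rule, in periods, is given by
$$e^{-1/\tau}=\sup\ \limsup_{r\to\infty}\|\mathbb E\bar w_r-w^*\|^{H/r}.$$
The supremum is over group sizes, $A$, $w^*$ and $w_0$. We set $\tau=\infty$ if it is at least $1$.

By linearity, $\mathbb E\bar w_r$ is the iterate of a single worker with exact gradients, so we analyze that iterate. By Jensen's inequality, lower bounds on $\|\mathbb E\bar w_r-w^*\|$ also hold for $\mathbb E\|\bar w_r-w^*\|$.

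Put $B=(I-\eta A)^H$ and $S=I-B$. A period without corrections multiplies the error by $B$. For $\eta=1/\beta$ and $q\ge1$, the spectrum of $S$ lies in $[1/(2q),1]$. Plain averaging has $\tau\asymp q$ for large $q$. Under full synchronization, the one-buffer rule $y_n=\xi_n+\gamma(\xi_n-\xi_{n-1})$ is Nesterov's method for the Hessian $S$, and a suitable $\gamma$ gives $\tau=O(\sqrt q)$ [8].

### 2.3 Challenges of Accelerating Partial Synchronization

**Challenge 1: How can a rule act on the whole model?** Layers are read and corrected at different times, and the Hessian couples them in between. The dynamics no longer split along the eigenvectors of $A$.

**Challenge 2: How can the required accuracy be made cheap?** A simultaneous update can be emulated to accuracy $\alpha$ in $O(\ln(1/\alpha))$ periods. Accelerated methods amplify errors polynomially in $q$, so emulating every step accurately would cost a logarithmic overhead.

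## 3 FractalSync Design

### 3.1 Emulating a Simultaneous Step

The routine $\mathrm{Step}(u,\alpha)$ imitates a gradient step of length $1/u$ for the Hessian $S$. Each layer first accumulates a weighted sum of its own readings in the buffer. The weights interpolate the progress of all layers to a common time. The layer then releases the buffer over several periods, with weights that again compensate for its phase. Lemma 1 gives the weights and shows that accuracy $\alpha$ costs $O(\ln\frac2{u\alpha})$ periods.

### 3.2 Scheduling Step Lengths and Accuracy

We use Chebyshev step lengths in a fractal order [12, 13]. The longest step has length of order $q$, but the average logarithm of the lengths is bounded. Steps of constant accuracy therefore cost $O(1)$ periods on average. To stop their errors from accumulating, we insert short filters of high accuracy.

For $u\in(0,1]$, let $u_\pm=(1\pm\sqrt{1-u})/2$. Fix $\alpha_0=10^{-4}$.

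> **Algorithm 1: FractalSync.** Routines are listed in the order in which they run.
>
> - $\mathrm{Tree}(k,u,\alpha)$: if $k=0$, run $\mathrm{Step}(u,\alpha)$. Otherwise run $\mathrm{Tree}(k-1,u_-,\alpha)$ and $\mathrm{Tree}(k-1,u_+,\alpha)$.
> - $\mathrm{Filter}(k)$: for $0\le i<\lceil0.9k\rceil$, run $\mathrm{Tree}(i,1,\alpha_0288^{-k}/8)$ twice.
> - $\mathrm{Block}(k,u)$: if $k=0$, run $\mathrm{Step}(u,\alpha_0)$. Otherwise run $\mathrm{Block}(k-1,u_-)$, $\mathrm{Filter}(k-1)$ and $\mathrm{Block}(k-1,u_+)$.
> - **Cycle**, repeated indefinitely: for $0\le k<\lceil\log_4(8q)\rceil$, run $\mathrm{Filter}(k)$ and $\mathrm{Block}(k,1)$.

**Theorem 1.** *Let $q\ge8$, and take any schedule.*

*(a) With $\eta=1/\beta$, FractalSync is a linear rule with one buffer. Each cycle lasts at most $C\sqrt q$ periods and at least halves $\|\mathbb E\bar w_r-w^*\|$ on every quadratic of Section 2.1. Hence $\tau\le C\sqrt q$.*

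*(b) Every linear rule, with any number of buffers and any $\eta\le1/\beta$, satisfies*
$$\tau\ge c\sqrt{\frac{\kappa}{1+\eta\beta H}}\ge c\sqrt{q/2}.$$

**Proof Sketch.** In a suitable weighted norm, the error of a level-$k$ block grows at most like $3^k$, while its total step length grows like $4^k$. This gap lets a filter of about $2^{0.9k}$ steps turn the weighted bound into a small operator norm. The relative costs of the filters are summable over the levels. Part (b) is the classical polynomial argument. The full proof is in Appendix A.

## 4 Limits of Constant Coefficients

We next ask what can be achieved without scheduling the coefficients. Define
$$\ell=\ln P,\qquad \Gamma_m(\Omega)=\min_{1\le j\le m}j\,\Omega^{1/(4j+1)},\qquad \tau_m=\sqrt{q\,\ell\,\Gamma_m(q/\ell)},$$
where the minimum is over integers.

**Theorem 2.** *There is an absolute constant $C_0$ such that the following holds for every regular schedule with $P\ge3$, every $q\ge C_0\ell$ and every $m\ge1$.*

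*(a) Every stationary linear rule with $m$ buffers has $\tau\ge c\,\tau_m$ if $1/H\le\eta\beta\le1$, and $\tau\ge c\sqrt\kappa$ if $\eta\beta<1/H$. Quadratics with two coordinates per group suffice.*

*(b) For $\eta=1/\beta$, some stationary linear rule with at most $m$ buffers has $\tau\le C\tau_m$.*

**Proof Sketch.** We build Hessians on which staggered corrections return a rotated echo of relative size about $\ell$. To remain stable, the rule must lower a certain gain by order $\ell$ in every octave of a long frequency range. Its transfer function has degree at most $m$, and a rank argument shows that it can do so only by starting from a large gain. A large gain forces slow convergence. Geometrically spaced decay rates attain the bound. The full proofs are in Appendices B and C.

**Corollary 3.** *Under these assumptions, with $\eta=1/\beta$ and $m$ fixed, the optimal convergence times have the following orders.*

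| Buffers | Full synchronization | Partial, stationary | Partial, time-varying |
|---|---|---|---|
| $1$ | $\sqrt q$ | $q^{3/5}\ell^{2/5}$ | $\sqrt q$ |
| $2$ | $\sqrt q$ | $q^{5/9}\ell^{4/9}$ | $\sqrt q$ |
| $m$ | $\sqrt q$ | $q^{\frac{2m+1}{4m+1}}\ell^{\frac{2m}{4m+1}}$ | $\sqrt q$ |

This follows from the two theorems, Section 2.2, and $\Omega^{1/(4m+1)}\le\Gamma_m(\Omega)\le m\,\Omega^{1/(4m+1)}$ for $\Omega\ge1$.

**Remark.** We have $\Gamma_m(\Omega)\ge\frac15\ln\Omega$ for all $m$. At $\eta=1/\beta$, one scheduled buffer therefore beats any number of stationary buffers by an unbounded factor as $q/\ell\to\infty$.

## 5 Related Works

**Partial Synchronization.** Lee et al. [6] and DreamDDP [1] analyze layer-wise averaging, and LOSCAR-SGD [7] analyzes sparse averaging with delays. These guarantees are not accelerated. Khaled et al. [5] prove outer acceleration for smooth convex objectives under full synchronization. Theorem 1 covers a smaller function class, but it never synchronizes the whole model at once.

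**Limits of Linear Methods.** Sarlette [9] shows that one memory slot optimally accelerates a symmetric linear iteration. Ugrinovskii et al. [10] and Wu et al. [11] derive optimality of the heavy-ball method from gain-margin theory, and [11] explains why time variation does not help there. Our results show that both conclusions fail under staggering.

Lemma 5 adapts the conformal-mapping step of [10, 11]. Lemma 7 is a form of Bode's gain–phase relation [16], and Lemma 8 uses the classical rank property of Loewner matrices [17]. A related logarithmic loss in cyclic sweeps appears in [20].

**Step Size Schedules and Momentum.** Stable orderings of Chebyshev steps are due to Lebedev and Finogenov [12], and Agarwal et al. [13] analyze them under additive noise. Varying the accuracy within a Chebyshev iteration is studied in [14]. Our interpolation weights are fractional-delay filters [15]. The weighted error estimate and the filters in Lemmas 2 and 3 are what we add to obtain constant overhead. The stationary rule in Appendix C resembles aggregated and quasi-hyperbolic momentum [18, 19].

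## 6 Limitations

**Objectives and Noise.** The lower bounds hold for any function class containing our quadratics. The upper bounds cover only homogeneous quadratics and the expected iterate. FractalSync uses long steps and high-order differences, which can amplify gradient noise. We have not bounded its variance, optimized its constants or run experiments.

**Rules and Schedules.** We do not treat nonlinear optimizers, inner momentum, delayed merging or the bubble filling of [1]. Theorem 2 assumes the same constant coefficients for all layers.

## 7 Conclusion

On homogeneous quadratics, linear outer optimizers can reduce the convergence time of partial synchronization from order $\kappa/H$ to order $\sqrt{\kappa/H}$ periods, and no further. One buffer suffices when its coefficients are scheduled. With constant coefficients and at least three evenly staggered groups, Theorem 2 gives the trade-off between memory and speed.

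## Appendix A: Proof of Theorem 1

The *error map* of a routine sends the error $x=w-w^*$ at its start to the error at its end.

**Lemma 1 (Emulated step).** *For $u,\alpha\in(0,1]$, there is a one-buffer routine $\mathrm{Step}(u,\alpha)$ lasting at most $C\ln\frac{2}{u\alpha}$ periods. Its error map is $r(S)+E$, where $r$ is a polynomial and*
$$|r(\sigma)|\le|1-\sigma/u|\ \text{ on }[0,1],\qquad \|Ex\|\le\alpha\|Sx\|.$$

*Proof.* Put $O=\sum_h\Pi_hB^{\phi_h}$ and $O'=\sum_hB^{1-\phi_h}\Pi_h$. Without corrections, the values read in period $i=0,1,\dots$ form the vector $w^*+OB^ix$. Corrections $d$ applied during one period add $O'd$ to the error at its end. The identity
$$OB=B+\int_0^1\Big(\sum_{h:\phi_h>\phi}\Pi_h\Big)B^{1+\phi}\ln B\,d\phi,$$
with $0\ln0=0$, gives $\|OB\|\le2$. Likewise $\|BO'\|\le2$.

Define
$$D_j=\sum_h\binom{\phi_h+j-1}{j}\Pi_h,\qquad D_j'=\sum_h\binom{j-\phi_h}{j}\Pi_h .$$
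All these coefficients lie in $[0,1]$. For $L\ge3$, the series $b^{-\phi}=\sum_j\binom{\phi+j-1}{j}(1-b)^j$ gives
$$\sum_{j\ge0}D_jOB^LS^j=B^L=\sum_{j\ge0}B^LS^jO'D_j'.$$
Let $E_1$ and $E_2$ be the tails $j\ge L$ of these two sums. For $b\in[0,1]$ and $j\ge L$,
$$b^{L-1}(1-b)^j\le4^{3-L}b^2(1-b)^{j-L+3}\le\frac{4^{3-L}}{(j-L+3)^2}.$$
Hence $\|E_1\|,\|E_2\|\le C4^{-L}$.

The routine clears the buffer and makes no corrections for $2L+1$ periods. During that time it accumulates
$$v=\sum_{j<L}D_jOB^LS^{j+1}x=(B^L-E_1)Sx .$$
Expanding $(I-B)^{j+1}$ shows that each coordinate of $v$ is a fixed combination of that coordinate's readings. The weights sum to zero, so $w^*$ cancels.

Let $\gamma=(1-u)^{2L+1}/u$. The routine now runs $2L$ more periods, numbered from $0$. In period $L-1-i$, for $0\le i<L$, it applies the correction
$$-\gamma(-1)^i\sum_{j=i}^{L-1}\binom jiD_j'v .$$
The total effect of these corrections is $-\gamma(B^L-E_2)v$. So the error map is
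$$B^{4L+1}-\gamma(B^L-E_2)(B^L-E_1)S .$$

Take $r(1-b)=b^{2L}\chi(b)$, where $\chi(b)=b^{2L+1}-\gamma(1-b)$. On $[0,1]$ the function $\chi$ is increasing and convex, with $\chi(1-u)=0$ and $\chi(1)=1$. Its secant slopes from $1-u$ therefore lie in $[0,1/u]$, which gives the bound on $r$. The remainder satisfies $\|Ex\|\le Cu^{-1}4^{-L}\|Sx\|$. Choose the least $L\ge3$ that makes this coefficient at most $\alpha$. ∎

Define polynomials by $t_0(\sigma)=\sigma$ and $t_{k+1}=4t_k(1-t_k)$. On $(0,1]$,
$$0\le t_k\le\min\{1,4^k\sigma\},\qquad \prod_{i<k}(1-t_i)=\frac{t_k}{4^k\sigma}\le\frac1{4^k\sigma}.\tag{1}$$
Put
$$p_{k,u}=1-t_k/u,\qquad W_{k,u}(\sigma)=\sigma\max\{1,4^k\sigma/u\}.$$
Since $u_++u_-=1$ and $u_+u_-=u/4$, we have $p_{k+1,u}=p_{k,u_+}p_{k,u_-}$.

Call an error map *$(k,u,\alpha)$-accurate* if it equals $r(S)+E$, with $|r|\le|p_{k,u}|$ on $[0,1]$ and $\|Ex\|\le\alpha\|W_{k,u}(S)x\|$ for all $x$. By Lemma 1, $\mathrm{Step}(u,\alpha)$ is $(0,u,\alpha)$-accurate. When $u\ge1/2$, accuracy implies
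$$\|r(S)\|\le1,\qquad\|E\|\le2\cdot4^k\alpha.\tag{2}$$

**Lemma 2 (Composition).** *If $U_\pm$ is $(k,u_\pm,\alpha_\pm)$-accurate, then $U_+U_-$ is $(k+1,\,u,\,\|U_+\|\alpha_-+\alpha_+)$-accurate.*

*Proof.* Write
$$U_+U_-=(r_+r_-)(S)+U_+E_-+E_+r_-(S).$$
We have $W_{k,u_-}\le W_{k+1,u}$ because $u_-\ge u/4$. It remains to check that $W_{k,u_+}|p_{k,u_-}|\le W_{k+1,u}$.

If $4^k\sigma\le u_+$, the left side is at most $W_{k,u_-}$ by (1). Otherwise, $|p_{k,u_-}|\le1/u_-$ bounds it by $4^k\sigma^2/(u_+u_-)=4^{k+1}\sigma^2/u$. ∎

**Lemma 3 (Filtering).** *Let $F_k$ be the error map of $\mathrm{Filter}(k)$. Let $U$ be $(k,u,3^k\alpha_0)$-accurate with $u\ge1/2$. Then $UF_k$ is $(k,u,\frac54\,3^k\alpha_0)$-accurate, with a remainder of operator norm at most $3\alpha_0(0.99)^k$.*

*Proof.* Let $j=\lceil0.9k\rceil\le k$ and $\alpha=\alpha_0288^{-k}/8$. By Lemma 2 and induction, $\mathrm{Tree}(i,u',\alpha)$ is $(i,u',3^i\alpha)$-accurate for all $u'$ and $i\le k$, because (2) gives $\|U_+\|\le2$ at each stage.

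Each tree in the filter thus has polynomial part bounded by $1-t_i\le1$, and remainder bounded by $12^i\alpha\|Sx\|$. Telescope their product, keeping true error maps on the left and polynomial parts on the right. The polynomial parts commute with $S$. Using (1), we obtain $F_k=r_F(S)+E_F$ with
$$|r_F(\sigma)|\le\min\{1,(4^j\sigma)^{-2}\},\qquad\|E_Fx\|\le12^k\alpha\|Sx\|.$$

Write $U=r(S)+E$, so that
$$UF_k=(rr_F)(S)+Er_F(S)+UE_F .$$
By (2), $\|U\|\le2\cdot12^k$. Hence $\|UE_Fx\|\le\frac14\alpha_02^{-k}\|Sx\|$, which proves the accuracy claim. Also $W_{k,u}|r_F|\le2\cdot4^{k-2j}$, so
$$\|Er_F(S)\|\le2\alpha_0(12/4^{1.8})^k\le2\alpha_0(0.99)^k .$$
Adding the two bounds gives the operator norm claim. ∎

**Proof of Theorem 1(a).** We claim that $\mathrm{Block}(k,u)$ is $(k,u,3^k\alpha_0)$-accurate. This holds for $k=0$. In the inductive step, Lemma 3 shows that the filtered second block has norm at most $3/2$. Lemma 2 then gives accuracy $(\frac32+\frac54)3^k\alpha_0\le3^{k+1}\alpha_0$.

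Let $n=\lceil\log_4(8q)\rceil$. By Lemma 3, stage $k$ of the cycle has polynomial part bounded by $1-t_k$, and remainder of norm at most $3\alpha_0(0.99)^k$. Since $S\succeq I/(2q)$, (1) bounds the norm of the cycle's error map by
$$2q\,4^{-n}+e^{300\alpha_0}-1\le\tfrac12 .$$

We now count periods. Since $u_+u_-=u/4$, the leaves of a depth-$k$ recursion with root $1$ satisfy
$$\sum_{\text{leaves}}\ln(1/u)=(2^k-1)\ln4 .$$
At accuracy $\alpha$ they cost $O(2^k\ln(2/\alpha))$ periods. Hence $\mathrm{Filter}(i)$ costs $O((i+1)2^{0.9i})$ periods. A level-$k$ block contains $2^{k-i-1}$ copies of $\mathrm{Filter}(i)$ for each $i<k$, so it costs at most
$$C2^k\Big(1+\sum_{i\ge0}(i+1)2^{-0.1i}\Big)=O(2^k).$$
The cycle therefore costs $O(2^n)=O(\sqrt q)$ periods. Errors inside a cycle are fixed linear functions of the error at its start, so $\tau\le C\sqrt q$. ∎

**Proof of Theorem 1(b).** Assume $\tau<\infty$. Take $A=\lambda I$, $w_0=0$ and $w^*=\mathbf 1$. Then $b=(1-\eta\lambda)^H$ ranges over an interval $[b_-,b_+]$ with
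$$\frac{1-b_+}{1-b_-}\le\frac{\eta\mu H}{1-e^{-\eta\beta H}}\le\frac{1+\eta\beta H}{\kappa}=:\frac s2\le\frac14 .$$
A coordinate of group $P$ satisfies $\xi_n=1-b+by_{n-1}$ with $y_0=0$. So $p_n(b)=1-y_n$ is a polynomial of degree at most $n$, and $p_n(1)=1$.

Fix $\tau'>\tau$. As $D\to\infty$, the set of $b\in[b_-,b_+]$ with $|p_n(b)|\le De^{-n/\tau'}$ for all $n$ increases to all of $[b_-,b_+]$. For some $D$ it fills at least a fraction $1-s$ of $[b_-,1]$.

The Remez inequality [21, Section 5.1] states that a real polynomial of degree at most $n$, bounded by $1$ on a fraction $1-s$ of an interval, is bounded on the whole interval by $T_n(\frac{1+s}{1-s})$. Here $T_n$ is the Chebyshev polynomial, and the bound is at most $e^{Cn\sqrt s}$ for $s\le1/2$. Thus $1\le De^{-n/\tau'+Cn\sqrt s}$ for all $n$, which gives $\tau'\ge c/\sqrt s$. ∎

## Appendix B: Proof of Theorem 2(a)

Let $\rho=\eta\beta$. The case $\rho H<1$ follows from Theorem 1(b), so assume $\rho H\ge1$ and $\tau<\infty$. Put
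$$\varepsilon=-H\ln(1-\eta\mu)\in[\rho/q,\,2\rho/q],$$
and take $C_0$ large enough that $\varepsilon\le1/10$.

The rule has a real rational transfer function $T(Z)$ from $\xi$ to $y$, of degree at most $m$. If $T\equiv1$, then $\tau=1/\varepsilon\ge q/2\ge\tau_m/2$. Otherwise $\Phi=T/(T-1)$ is the transfer function from $d$ to $y$, and it also has degree at most $m$.

**The instances.** Give each group two coordinates, viewed as one complex coordinate. Let $\omega=e^{2\pi i/P}$ and $J=\lfloor\min\{\rho H,P/3\}\rfloor\ge1$. For integers $k\in(-P/2,P/2]$, set
$$a_0=a\in[\varepsilon,1],\qquad a_k=|k|\ \ (-J\le k\le-1),\qquad a_k=\varepsilon\ \text{ otherwise}.$$
Let $A$ be the Hermitian matrix with eigenvectors $(\omega^{-kh})_h$ and eigenvalues $(1-e^{-a_k/H})/\eta$. Since $\varepsilon\le a_k\le\rho H$, it acts on $\mathbb R^{2P}$ as a symmetric matrix with spectrum in $[\mu,\beta]$. Take $w_0=0$ and $w^*=\mathbf 1$. Only $a$ will vary. Define
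$$\psi(v)=\frac1{P(1-e^{-v/P})},\qquad\Xi(s)=\sum_{k\ne0}\psi(s+a_k+2\pi ik).$$

**Lemma 4 (Rotated echo).** *For $|s|\le1$ we have $\Xi(s)=\Xi(0)+O(|s|)$. Moreover, $\nu:=-\operatorname{Im}\Xi(0)\asymp\ln(1+J)$.*

*Proof.* The bound $|\psi'(v)|\le\big(2P\sin\frac{\operatorname{Im}v}{2P}\big)^{-2}$ shows that the $k$-th term has derivative $O(k^{-2})$. This gives the first claim.

Write $G_k=2-2\cos(2\pi k/P)$ and $D(x)=2\cosh(x/P)-2$. At $s=0$, the terms $\pm k$ with $k>J$ are conjugate, and a term $k=P/2$ is real. Hence
$$\nu=\frac1P\sum_{k=1}^J\frac{\sin(2\pi k/P)\,\big(D(k)-D(\varepsilon)\big)}{\big(G_k+D(\varepsilon)\big)\big(G_k+D(k)\big)}.$$
For $1\le k\le P/3$, the sine is $\asymp k/P$ and the other three factors are $\asymp k^2/P^2$. Each term therefore contributes $\asymp1/k$. ∎

Set $N=\max\{1,\nu,\varepsilon\tau^2\}$ and $\delta=\sqrt{\varepsilon/N}\le1/\tau$. With $z=e^{s/P}$, define
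$$F(s)=\Phi(e^s)-\Xi(s),\qquad u(s)=P(z-e^{-\varepsilon/P}),\qquad V=u-z/F .$$

**Lemma 5 (Positive real part).** *The function $\Phi$ has a pole at $1$. The function $g=\sqrt{V/(1+2V)}$ is holomorphic with positive real part on $\operatorname{Re}s>-\delta$, and $0<g(0)\le\sqrt\varepsilon$.*

*Proof.* Number the synchronizations $t=1,2,\dots$, so that event $t$ concerns group $t$ modulo $P$. Let $y_t$ and $d_t$ be its output and correction, and put $b=e^{-a/P}$. Diagonalizing $A$ gives
$$y_t=1-b^t+\sum_{j=1}^t\Big(\frac1P\sum_ke^{-(t-j)(a_k+2\pi ik)/P}\Big)d_j .$$
The series $\hat y=\sum_t y_tz^{-t}$ and $\hat d=\sum_t d_tz^{-t}$ satisfy $\hat y=\Phi(z^P)\hat d$. Therefore
$$\big(F(s)-\psi(s+a)\big)\,\hat d=\frac{z(1-b)}{(z-1)(z-b)}.\tag{3}$$

Each $d_t$ is a bounded linear function of the errors after events $t-1$ and $t$. By Definition 3, $\hat d$ is holomorphic for $\operatorname{Re}s>-\delta$. The right side of (3) has a pole at $s=0$, so $\Phi$ has a pole at $1$. The right side has no zeros in this half-plane, so $F(s)-\psi(s+a)$ has none either.

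We have $\psi(s+a)=z/(u+a')$, where $a'=P(e^{-\varepsilon/P}-e^{-a/P})$. As $a$ varies, $a'$ covers $[0,1/2]$. So $V$ avoids $[-1/2,0]$, except possibly at the countably many poles of $F$.

Note that $V(0)=u(0)\in(0,\varepsilon]$. If $V$ took one value in $[-1/2,0]$, it would be nonconstant, and the open mapping theorem would make it take uncountably many such values. Hence there are no exceptions. Thus $V/(1+2V)$ is holomorphic and avoids $(-\infty,0]$, and its principal square root has the stated properties. ∎

Put $X(s)=g(s)^2/s^2$, and $Y(x)=|X(x)|$ for $x>0$. The Schwarz–Pick lemma gives $|g'(x)|\le|g(x)|/(x+\delta)$ for $x\ge0$. Consequently $|g(x)|/(x+\delta)$ is nonincreasing, $Y$ is decreasing, and
$$Y(x)\le\varepsilon(1/x+1/\delta)^2\le4N\qquad(x\ge\delta).\tag{4}$$

For a large absolute constant $C_1$, let
$$x_-=\frac{C_1N\delta}{\nu},\qquad x_+=\frac{\nu}{C_1N^2}.$$
In Lemmas 6–8 we assume $x_-\le x_+$. Their constants do not depend on $C_1$.

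**Lemma 6 (Rational approximation).** *There is a real rational function $E$ of degree at most $m-1$ such that*
$$X(s)=E(e^s)+i\nu+O(\nu/C_1)$$
*whenever $\operatorname{Re}s\ge0$, $x_-\le|s|\le2x_+$ and $|X(s)|\le4\cdot46^4N$.*

*Proof.* In this range $\delta\le|s|$, $N|s|\le2/C_1$ and $\varepsilon\le N|s|^2$. Hence $u=s(1+O(N|s|))$ and $V=g^2/(1-2g^2)=s^2X(1+O(N|s|^2))$. It follows that
$$F-\frac zu=\frac{zV}{u(u-V)}=X+O(N^2|s|).$$
Also,
$$\frac zu=\psi(s+\varepsilon)=\frac1s+\frac1{2P}+O\Big(|s|+\frac{N\delta}{|s|}\Big).$$

Schwarz–Pick at $0$ gives $|V'(0)|\le C\varepsilon/\delta=CN\delta$, which is small. On the other hand, $V'(0)=1-(1/F)'(0)$. So the pole of $\Phi$ at $1$ is simple, with real residue $r_0=1+O(N\delta)$.

Write $\Phi(Z)=r_0/(Z-1)+\Phi_1(Z)$, where $\deg\Phi_1\le m-1$, and set
$$E=\Phi_1-\frac{r_0}2-\frac1{2P}-\operatorname{Re}\Xi(0).$$
Using $1/(e^s-1)=1/s-1/2+O(|s|)$ and Lemma 4, we get
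$$X=E(e^s)+i\nu+O\big(N^2|s|+N\delta/|s|\big).$$
Both error terms are $O(\nu/C_1)$. ∎

**Lemma 7 (Steady decay).** *There is an absolute $c_0>0$ such that $-xY'(x)\ge c_0\nu$ on $[x_-,x_+]$.*

*Proof.* For real $t\ne0$, put $\chi(t)=\pi-2\operatorname{sgn}(t)\arg g(it)>0$. Then $X(it)=|X(it)|e^{-i\operatorname{sgn}(t)\chi(t)}$, so
$$|\operatorname{Im}X(it)|\le|X(it)|\,\chi(t).$$
The bounded harmonic function $\arg g$ is the Poisson integral of its values on the imaginary axis. Differentiating that integral and using the Cauchy–Riemann equations gives
$$-\frac{xY'(x)}{Y(x)}=\frac2\pi\int_{\mathbb R}\frac{x^2|t|\,\chi(t)}{(x^2+t^2)^2}\,dt\ \ge\ \frac cx\int_x^{2x}\big(\chi(t)+\chi(-t)\big)\,dt.\tag{5}$$

The positive harmonic function $\operatorname{Re}\sqrt g$ is at least $\sqrt{|g|/2}$, and it dominates the Poisson integral of its boundary values. The Poisson kernel at $x$ is at least $1/(5\pi x)$ for $|t|\le2x$. Hence
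$$\frac1x\int_x^{2x}\big(|g(it)|^{1/2}+|g(-it)|^{1/2}\big)\,dt\le23\,|g(x)|^{1/2}.$$
By Markov's inequality, at least half of the $t\in[x,2x]$ satisfy both bounds $|X(\pm it)|\le46^4Y(x)$.

For these $t$, Lemma 6 applies by (4). The values $E(e^{\pm it})$ are conjugate, so $\operatorname{Im}X(it)+\operatorname{Im}X(-it)\ge\nu$ once $C_1$ is large. Therefore $\chi(t)+\chi(-t)\ge\nu/(46^4Y(x))$. Substituting into (5) proves the lemma. ∎

**Lemma 8 (Degree bound).** *If $m=1$, then $x_+/x_-\le2$. If $m\ge2$, then*
$$\frac{x_+}{x_-}\le2\Big[C\Big(1+\frac{N}{(m-1)\nu}\Big)\Big]^{2m-2}.$$

*Proof.* Write $\tilde E(x)=E(e^x)$. By Lemma 6 and (4), $\tilde E$ is finite on $[x_-,x_+]$ and $\big||\tilde E|-Y\big|\le2\nu$ there. For $x<x'$ in this interval,
$$|\tilde E(x)-\tilde E(x')|\le Y(x)-Y(x')+8\nu.\tag{6}$$
This is immediate if the two values have the same sign. Otherwise $\tilde E$ vanishes between them, so $Y(x')\le2\nu$, and (6) follows again. For $C_1$ large, Lemmas 6 and 7 also give
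$$|\tilde E(x)-\tilde E(2x)|\ge c_0\nu/4\qquad(x_-\le x\le x_+/2).\tag{7}$$

Fix a large absolute constant $C_2\ge2$, and let $x_1=x_-$. Choose $x_{i+1}>x_i$ so that
$$\sqrt{x_{i+1}/x_i}=C_2(1+\Delta_i/\nu),\qquad\Delta_i=Y(x_i)-Y(2x_{i+1}).$$
Such a point exists because $Y$ is continuous and bounded on $[x_-,\infty)$. The intervals $[x_i,2x_{i+1}]$ cover each point at most twice, so $\sum_i\Delta_i\le8N$ by (4).

Suppose that $2x_m\le x_+$, and form the $m\times m$ scaled Loewner matrix
$$\mathcal L_{ij}=\sqrt{x_ix_j}\;\frac{\tilde E(x_i)-\tilde E(2x_j)}{e^{x_i}-e^{2x_j}} .$$
Write $E=p_1/p_2$ with degrees at most $m-1$. The polynomial $\big(p_1(Z)p_2(Z')-p_1(Z')p_2(Z)\big)/(Z-Z')$ has degree at most $m-2$ in $Z$, and it is zero if $m=1$. So $\operatorname{rank}\mathcal L\le m-1$.

By (7), $|\mathcal L_{ii}|\ge c_0\nu/8$. For $i<j$, (6) and the choice of the points give
$$|\mathcal L_{ij}|,\ |\mathcal L_{ji}|\le2\sqrt{x_i/x_j}\,\Big(8\nu+\sum_{k=i}^{j-1}\Delta_k\Big)\le16\nu\,C_2^{-(j-i)} .$$
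For large $C_2$, the matrix is strictly diagonally dominant, which contradicts the rank bound. Thus
$$\frac{x_+}{x_-}<\frac{2x_m}{x_1}=2\prod_{i<m}C_2^2(1+\Delta_i/\nu)^2 ,$$
and the AM–GM inequality finishes the proof. ∎

**Proof of Theorem 2(a).** Put $n=N/\nu\ge1$ and $\Omega=1/(\varepsilon\nu)$. Then
$$x_+/x_-=C_1^{-2}\,n^{-5/2}\,\Omega^{1/2}.$$
Lemma 4 gives $\nu\asymp\ln(1+\min\{\rho H,P\})$. Since $H\ge P$ and $\ln(1+\rho P)\ge\rho\ln(1+P)$, we have $c\rho\ell\le\nu\le C\ell$. Hence $\Omega\ge cq/\ell$ and $\nu/\varepsilon\ge cq\ell$.

Integrating Lemma 7 and using (4) yields $x_+/x_-\le e^{4n/c_0}$. This bound and the conclusion of Lemma 8 are trivial when $x_+<x_-$, so both hold in all cases. The first implies $\ln\Omega\le Cn$. We distinguish two cases.

- If $m\ge\ln\Omega$, the choice $j=\lfloor\ln\Omega\rfloor$ shows that $\Gamma_m(\Omega)\le C\ln\Omega\le Cn$.
- If $m<\ln\Omega$, then $m\le Cn$. Lemma 8 and $m^{5/2}\le C^m$ give
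$$\Omega^{1/2}\le Cn^{5/2}(Cn/m)^{2m-2}\le(Cn/m)^{2m+1/2}.$$
Therefore $n\ge cm\,\Omega^{1/(4m+1)}$.

In both cases $n\ge c\,\Gamma_m(\Omega)$. For large $C_0$, the bound $n\ge c\ln\Omega$ rules out $N=\max\{1,\nu\}\le C\nu$. So $N=\varepsilon\tau^2$, and
$$\tau^2=\frac{n\nu}\varepsilon\ge c\,q\ell\,\Gamma_m(q/\ell).\qquad∎$$

## Appendix C: Proof of Theorem 2(b)

Now $\eta=1/\beta$, so $\varepsilon\in[1/q,2/q]$. Replace $m$ by the index attaining the minimum in $\Gamma_m(q/\ell)$. Then $m\le(q/\ell)^{1/5}$. For a large absolute constant $C_3$, define
$$Q=(C_3m\ell\varepsilon)^{-1/(4m+1)},\qquad N=C_3m\ell Q,\qquad\delta=\sqrt{\varepsilon/N},\qquad\theta_j=\delta Q^{2j}.$$
For large $C_0$ we have $1\le Q\le(q/\ell)^{1/(4m+1)}$. Also $\theta_m=1/N$ and $1/\delta\le C\tau_m$.

**The rule.** The buffers are updated by $v_0^+=v_0+d$ and $v_j^+=(v_j+d)/(1+\theta_j)$ for $1\le j<m$. The correction $d$ solves
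$$\xi+d=(1+N\delta)v_0^++Nd+\frac Nm\sum_{j=1}^{m-1}\theta_jv_j^+ .$$
The coefficient of $d$ on the right exceeds $1$, so this defines a stationary rule. It has an equilibrium at $w=w^*$, with $v_0=w^*/(1+N\delta)$ and the other buffers zero. With $\zeta=1-1/Z$, its transfer function from $d$ to $y$ is
$$\Phi=\frac1\zeta+\Psi(\zeta),\qquad \Psi(\zeta)=N+\frac{N\delta}\zeta+\frac Nm\sum_{j=1}^{m-1}\frac{\theta_j}{\zeta+\theta_j}.$$

**Lemma 9 (Stability margin).** *Let $\operatorname{Re}s\ge-\delta/256$, $a\in[\varepsilon,\infty]$ and $s\notin\{0,-a\}$. Then $G=\Psi(s)+\frac1s-\frac1{s+a}$ satisfies $|G|\ge N/(8mQ)$.*

*Proof.* We may assume $|G|\le N/4$. Put $p=a/(s+a)$, with $p=1$ if $a=\infty$, so that $G=\Psi(s)+p/s$. Since $|s+\theta_j|\ge\theta_j/2$, we get $|p|\le4N(|s|+\delta)$. If $|s|\ge\delta$, then $\operatorname{Re}\Psi(s)\ge3N/4$, and so $|p|\ge N|s|/2$.

We claim that $\operatorname{Re}p\ge|p|^2/2-N\delta/4$. We have $\operatorname{Re}p=|p|^2(1+\operatorname{Re}s/a)$, so the claim is clear when $a\ge\delta/128$. For smaller $a$, it suffices to show $|p|^2/a\le64N$.

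- If $|s|\le\delta$, this follows from $|p|\le8N\delta$ and $a\ge N\delta^2$.
- If $|s|>\delta$, it follows from $|p|\le8N|s|$ and $|p|/a\le2/|s|$.

Next,
$$\operatorname{Re}\frac{\theta_js}{s+\theta_j}\ge\frac{\theta_j|s|^2}{(|s|+\theta_j)^2}-\frac\delta{64}.$$
Summing the terms of $sG$ gives
$$\operatorname{Re}(sG)\ge\frac{N\delta}2+\frac Nm\sum_{j=1}^{m-1}\frac{\theta_j|s|^2}{(|s|+\theta_j)^2}+\frac{|p|^2}2 .$$
The following ranges cover all values of $|s|$.

- If $|s|\le\delta Q$, the first term is at least $N|s|/(2Q)$.
- If $\theta_j/Q\le|s|\le\theta_jQ$ with $1\le j<m$, the $j$-th summand contributes at least $N|s|/(4mQ)$.
- If $|s|\ge\theta_m/Q=1/(NQ)$, the last term is at least $N^2|s|^2/8\ge N|s|/(8Q)$.

Dividing by $|s|$ proves the lemma. ∎

**Proof of Theorem 2(b).** Subtract the equilibrium. Suppose that the linear map advancing the model and buffers by one period has an eigenvalue $Z=e^s$, with $\operatorname{Re}s\ge-\delta/256$ and $|\operatorname{Im}s|\le\pi$.

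Put $z=e^{s/P}$, $M=B^{1/P}$ and $U=\sum_h\omega^h\Pi_h$. In the corresponding nonzero solution, the correction at event $t$ has the form $z^t\Pi_td$, with the group index taken modulo $P$. The error after that event has the form $x_t=z^t\sum_k\omega^{kt}\hat x_k$. The recursion $x_t=Mx_{t-1}+z^t\Pi_td$ becomes
$$P\Big(I-\frac M{z\omega^k}\Big)\hat x_k=U^{-k}d,\qquad k\in(-P/2,P/2].\tag{8}$$

If $Z=1$, the update of $v_0$ forces $d=0$. Then (8) gives $x_t=0$, and all buffers vanish, a contradiction.

So $Z\ne1$. Since $\operatorname{Re}\zeta\ge-\delta/2$, the buffers are determined linearly by $d$, and the outputs satisfy $\sum_kU^k\hat x_k=\Phi d$.

For $k\ne0$, the argument of $z\omega^k$ is at distance at least $(2|k|-1)\pi/P$ from $2\pi\mathbb Z$. As $M\succeq0$, the matrix in (8) has an inverse of norm at most $1/(2|k|-1)$. Since $U$ is unitary,
$$\sum_{k\ne0}U^k\hat x_k=\mathcal Wd,\qquad\|\mathcal W\|\le C\ell .$$
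With $D=P(I-M/z)$, we obtain
$$d=D\hat x_0,\qquad(\Phi D-I)\hat x_0=\mathcal WD\hat x_0 .$$
Here $\hat x_0\ne0$, since otherwise the whole solution vanishes. The matrix $D$ is normal, so one of its eigenvalues $\lambda$ satisfies $|\Phi\lambda-1|\le C\ell|\lambda|$. Thus $\lambda\ne0$, and $1/\lambda=\psi(s+a)$ for some $a\in[\varepsilon,\infty]$. Therefore
$$|\Phi-\psi(s+a)|\le C\ell .$$

The function $(1-e^{-v})^{-1}-v^{-1}$ is bounded on $\operatorname{Re}v\ge-1$, $|\operatorname{Im}v|\le\pi$. Hence $\psi(s+a)=1/(s+a)+O(1)$ and $1/\zeta=1/s+O(1)$. Since $|\zeta+\theta_j|,|s+\theta_j|\ge\theta_j/2$, we also have
$$\frac1{\zeta+\theta_j}-\frac1{s+\theta_j}=\Big(\frac1\zeta-\frac1s\Big)\frac{\zeta s}{(\zeta+\theta_j)(s+\theta_j)}=O(1).$$
Using $N\delta\le N\theta_j\le1$, we conclude that $\Phi-\psi(s+a)=G+O(1)$.

So $|G|\le C\ell$, with $C$ independent of $C_3$. Lemma 9 gives $|G|\ge C_3\ell/8$, a contradiction for large $C_3$. Every eigenvalue therefore has modulus less than $e^{-\delta/256}$, and $\tau\le256/\delta\le C\tau_m$. ∎
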